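# Reward Biased Maximum Likelihood Estimation in Constrained MDPs: A Square-Root Threshold for Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the optimization step of Reward Biased Maximum Likelihood Estimation (RBMLE) can be solved in polynomial time when the sample is large. For a constrained MDP (CMDP) with $d$ unknown parameters, it suffices to inflate the bias by $\tilde O(\sqrt d)$. Under the randomized Exponential Time Hypothesis, the exponent $1/2$ is optimal. The same arguments approximate the largest Euclidean norm in an $n$-dimensional polytope within $\tilde O(n^{1/4})$, and rule out $n^{1/6-\epsilon}$.

## 1. Introduction

Let a Markov chain on a finite set $X$ be driven by actions from a finite set $U$. Each pair $(x,u)$ carries a reward $r(x,u)\in[0,1]$ and a cost vector $c(x,u)\in[0,1]^M$. For a transition law $\theta$, let $R^\star(\theta)$ be the best long-run average reward subject to average costs at most $c_{ub}$. The true law is known only to lie in a $d$-dimensional set $\Theta$.

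Suppose that $t$ transitions have been recorded, $n(x,y,u)$ of them from $x$ to $y$ under $u$. Let $\hat\theta$ be the maximum likelihood estimate, and put
$$\mathcal L(\theta):=\frac1t\sum_{x,y,u}n(x,y,u)\log\frac{\hat\theta(x,y,u)}{\theta(x,y,u)} .$$
RBMLE with bias $\alpha(t)=o(t)$ (Kumar and Becker, 1982; Mete et al., 2021) acts optimally for a solution of
$$V(\beta):=\max_{\theta\in\Theta}\Big\{R^\star(\theta)-\frac{\mathcal L(\theta)}{\beta}\Big\},\qquad \beta:=\frac{\alpha(t)}t. \tag{1}$$
Singh (2021) applies this rule to CMDPs and takes up the problem of computing it. The linear program (LP) proposed there omits the likelihood term, so it does not solve (1).

We ask by what factor $\rho$ the bias must be inflated before a polynomial-time algorithm can match the value (1). This corresponds to widening a confidence ellipsoid by $\sqrt\rho$. With $N:=|X||U|+M+1$, Theorems 1 and 2 give the following answers.

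| Model | Inflation achieved | Inflation ruled out |
|---|---|---|
| $d$ parameters | $O(\sqrt{d\log N})$ | $d^{1/2-\epsilon}$, even if $\log N\le d^\epsilon$ |
| Tabular, $M$ constraints | $O(\sqrt{\lvert X\rvert+M})$ | $M^{1/2-\epsilon}$, even with three states |
| Tabular, unconstrained | $O(\sqrt{\lvert X\rvert})$ | $\lvert X\rvert^{1/50}$, even with two actions |

The lower bounds are conditional on the hypothesis above. They persist at arbitrarily large sample sizes.

## 2. System Model

We take $\Theta$ to be the set of all transition laws in a given affine space. This includes linear mixture models. We call $\Theta$ *tabular* if it only prescribes which probabilities vanish, as in Singh (2021).

An *occupation measure* of $\theta$ is a distribution $\mu$ on $X\times U$ with $\sum_u\mu(y,u)=\sum_{x,u}\mu(x,u)\theta(x,y,u)$ for all $y$. It is *feasible* if $c\mu:=\sum\mu(x,u)c(x,u)\le c_{ub}$. We take $R^\star(\theta)$ to be the maximum of $r\cdot\mu$ over feasible occupation measures, or $-\infty$ if there are none. Let $P$ be the polytope of feasible occupation measures of $\hat\theta$, and let $\hat R:=R^\star(\hat\theta)$.

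**Assumption 1.**

- The estimate $\hat\theta$ is in the relative interior of $\Theta$, and every stationary policy is irreducible under $\hat\theta$. The observed information $\|\delta\|^2:=\frac1t\sum n(x,y,u)\big(\delta(x,y,u)/\hat\theta(x,y,u)\big)^2$ is positive definite on the directions $\delta=\theta-\hat\theta$.
- For some $\kappa\in(0,1]$ and $\lambda\in\mathbb R^M_+$, the optimal reward of $\hat\theta$ under budget $c_{ub}+e$ equals $\hat R+\lambda\cdot e$ whenever $\|e\|_\infty\le\kappa$. ∎

The second condition holds for every strictly feasible budget outside finitely many hyperplanes. We use $\|\cdot\|$ to identify the directions $\delta$ with Euclidean $\mathbb R^d$. LP duality supplies a function $h$ on $X$ such that
$$\Delta(x,u):=\hat R-r(x,u)+\lambda\cdot(c(x,u)-c_{ub})+h(x)-\sum_y\hat\theta(x,y,u)h(y)\ \ge 0. \tag{2}$$

**Definition 1 (Sensitivity matrix).** The $d\times|X||U|$ matrix $G$ is given by
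$$\langle\delta,G\mu\rangle=\sum_{x,y,u}\mu(x,u)\delta(x,y,u)h(y).$$

**Definition 2 (Condition number).** $S\ge2$ is an upper bound on $|X|$, $\|h\|_\infty$, $\|\lambda\|_1$ and $1/\kappa$ such that $|\delta(x,y,u)|\le S\|\delta\|\hat\theta(x,y,u)$ for all directions $\delta$. No gap between policies enters $S$.

**Definition 3 (Inflation).** An algorithm receives the model, the counts, $\hat\theta$ and $\beta$, all rational and satisfying Assumption 1. It has *inflation* $\rho$ if there is a polynomial $C=C(N,S)$ with the following property. Whenever $\beta\le1/C$, it returns, with probability at least $2/3$, a parameter $\theta\in\Theta$ such that
$$R^\star(\theta)-\frac{\mathcal L(\theta)}{\rho\beta}\ \ge\ V(\beta)-C\beta^2. \tag{3}$$

The bias affects $V(\beta)$ at order $\beta$, so the error allowed in (3) is of lower order.

**Earlier work.** RBMLE has explicit indices in bandit problems (Liu et al., 2020; Hung et al., 2021). For MDPs, Mete et al. (2026) give a gradient-based implementation. NP-hardness is known for related problems: optimism in linear bandits (Dani et al., 2008), non-rectangular robust MDPs (Wiesemann et al., 2013), and regret lower bounds (Boone and Maillard, 2025).

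Lemma 1 below reduces (1) to norm maximization over a polytope. Treating one coordinate at a time, as Dani et al. do, gives inflation of order $d$. For convex bodies accessed through an oracle, this is optimal up to a logarithm (Brieden et al., 2001). Centrally symmetric polytopes admit a logarithmic factor (Nemirovski et al., 1999). For general explicit polytopes we know of no earlier polynomial improvement on the oracle bound. The hardness factors we know for this problem and for quadratic programming are subpolynomial (Bellare and Rogaway, 1995; Brieden, 2002).

## 3. The RBMLE-Based Planning Algorithm

**The norm subroutine.** The input is a matrix $G\in\mathbb R^{d\times N}$ and a nonempty bounded polytope $Q=\{z\in\mathbb R^N_+:Az=f\}$.

(i) Solve the following LP in a vector $z$ and a symmetric matrix $Z$:
$$\max\ \operatorname{tr}(GZG^\top)\quad\text{s.t.}\quad z\in Q,\qquad Z_{ij}\ge0,\qquad AZ=fz^\top. \tag{4}$$

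(ii) For each $i$ with $z_i>0$, put $z^{(i)}:=Ze_i/z_i$. Let $R$ be the largest of $\|Gz\|$ and the $\|Gz^{(i)}\|$.

(iii) Let $b:=\lceil\sqrt{2\log(48N)}\rceil$. If $R>0$, draw 48 independent uniform vectors $\xi\in\{\pm1\}^d$, and for each form the two points
$$z\pm\frac{(Z-zz^\top)G^\top\xi}{2bR}.$$

Among all the points above that lie in $Q$, return one whose image under $G$ is longest.

**The algorithm.** Fix $\rho$ as in Theorem 1, and compute $\hat R$ and $G$. For $\omega=1,\frac12,\frac14,\dots$, down to the first value at most $\beta^2$, run the subroutine on
$$P_\omega:=\{\mu\in P:\ r\cdot\mu\ge\hat R-\omega\},$$
written in standard form with $M+1$ slack variables. Among the outputs, let $\hat\mu$ maximize $r\cdot\mu+\frac{\rho\beta}2\|G\mu\|^2$. Return
$$\theta=\hat\theta+\rho\beta\,G\hat\mu .$$
The policy for the episode is then obtained from the usual LP for $\theta$. Square roots are computed to polynomially many bits, and the rounding error is absorbed in $C\beta^2$.

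**Intuitive description.** The LP (4) is the first level of the lifts of Sherali and Adams (1990) and Lovász and Schrijver (1991). It describes the first two moments of a fictitious random point of $Q$, and $z^{(i)}$ is the mean after reweighting by the $i$-th coordinate. If some reweighting moves the mean far, we have a good point. If none does, then a long random step crosses no facet. Random signs are used in a similar way by Nemirovski et al. (1999), and reweighting by Barak et al. (2017).

## 4. Preliminary Results

We first replace (1) by a quadratic problem. Define
$$W(\beta):=\max_{\mu\in P}\Big\{r\cdot\mu+\frac\beta2\|G\mu\|^2\Big\}.$$

**Lemma 1.** There is a polynomial $C_0=C_0(S)$ such that $|V(\beta)-W(\beta)|\le C_0\beta^2$ whenever $\beta\le1/C_0$. For such $\beta$ and every $\mu\in P$, the parameter $\theta=\hat\theta+\beta G\mu$ lies in $\Theta$, and
$$R^\star(\theta)-\mathcal L(\theta)/\beta\ \ge\ r\cdot\mu+\tfrac\beta2\|G\mu\|^2-C_0\beta^2 .$$

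The proof is in Section 9.

**Lemma 2.** With probability at least $2/3$, the subroutine returns $\hat z\in Q$ with
$$\max_{z'\in Q}\|Gz'\|^2\le(1+3b\sqrt d)\,\|G\hat z\|^2 .$$

*Proof.* Let $v$ be the value of (4). The pair $(z',z'z'^\top)$ is feasible for every $z'\in Q$, so it suffices to bound $v$.

Each column of $Z$ satisfies $Ze_i\ge0$ and $AZe_i=z_if$. Hence $z^{(i)}\in Q$ if $z_i>0$, and so $\|G\hat z\|\ge R$. If $z_i=0$, then $Ze_i=0$ because $Q$ is bounded. If $R=0$, then $GZ=0$ and $v=0$, so assume $R>0$.

Let $\Sigma:=Z-zz^\top$ and $y:=\Sigma G^\top\xi$. Since $A\Sigma=0$, we have $Ay=0$. Since $\Sigma$ is symmetric,
$$y_i=z_i\,\langle G(z^{(i)}-z),\xi\rangle \quad\text{if } z_i>0,$$
and $y_i=0$ otherwise. As $\|G(z^{(i)}-z)\|\le2R$, Hoeffding's inequality gives $|y_i|\le2bRz_i$ for all $i$, except with probability $2Ne^{-b^2/2}\le1/24$. When these inequalities hold, both points $z\pm y/(2bR)$ lie in $Q$.

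Next let $T:=G\Sigma G^\top$, so that $Gy=T\xi$. We have $\operatorname{tr}T\ge v-R^2\ge0$, and
$$\mathbb E\|T\xi\|^2=\|T\|_F^2\ge\frac{(\operatorname{tr}T)^2}{d},\qquad \mathbb E\|T\xi\|^4\le\|T\|_F^4+2\|T^2\|_F^2\le3\|T\|_F^4 .$$
By the Paley–Zygmund inequality, $\|Gy\|\ge(v-R^2)/\sqrt{2d}$ with probability at least $1/12$.

Both events therefore occur with probability at least $1/24$ in one draw, and at least $2/3$ in some draw. One of the two resulting points has an image of length at least $\|Gy\|/(2bR)$. Thus
$$v\le R^2+2b\sqrt{2d}\,R\,\|G\hat z\|\le(1+3b\sqrt d)\|G\hat z\|^2. \qquad\blacksquare$$

For tabular $\Theta$ the information matrix is block diagonal, and Definition 1 gives
$$\|G\mu\|^2=\sum_{x,u}w(x,u)^2\mu(x,u)^2,\qquad w(x,u)^2:=\frac{t\,\operatorname{Var}_{y\sim\hat\theta(x,\cdot,u)}h(y)}{\sum_y n(x,y,u)}. \tag{5}$$

**Lemma 3.** For tabular $\Theta$, a point that maximizes $\|G\mu\|^2$ over $P_\omega$ within the factor $\sqrt{|X|+M+1}$ can be found in polynomial time.

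*Proof.* Put $k=|X|+M+1$. By linear programming, find vertices attaining
$$a_1:=\max_{x,u}\max_{\mu\in P_\omega} w(x,u)\mu(x,u),\qquad a_2:=\max_{\mu\in P_\omega}\sum_{x,u} w(x,u)\mu(x,u).$$
The optimum is at most $a_1a_2$. A vertex has at most $k$ nonzero coordinates. So one of the two vertices has value at least $\max(a_1^2,a_2^2/k)\ge a_1a_2/\sqrt k$. ∎

## 5. Approximation Analysis

We can now prove the upper bounds.

**Theorem 1.** The algorithm of Section 3 runs in polynomial time and has inflation
$$\rho=2(1+3b\sqrt d)=O(\sqrt{d\log N}).$$
For tabular $\Theta$, replacing the subroutine by Lemma 3 gives inflation $2\sqrt{|X|+M+1}$.

*Proof.* Let $\mu^\star$ attain $W(\beta)$. Put $\omega^\star:=\hat R-r\cdot\mu^\star$ and $B:=\frac\beta2\|G\mu^\star\|^2$. Since $W(\beta)\ge\hat R$, we have $B\ge\omega^\star$.

Some grid value satisfies $\omega^\star\le\omega\le2\omega^\star+\beta^2$, and then $\mu^\star\in P_\omega$. With probability at least $2/3$, the output $\mu$ for this value has $\rho\|G\mu\|^2\ge2\|G\mu^\star\|^2$. Hence
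$$r\cdot\hat\mu+\tfrac{\rho\beta}2\|G\hat\mu\|^2\ \ge\ \hat R+2(B-\omega^\star)-\beta^2\ \ge\ W(\beta)-\beta^2 .$$
Apply Lemma 1 at $\beta$ and at $\rho\beta$. Since $d\le N^2$, the factor $\rho$ is polynomial in $N$, and (3) follows. ∎

## 6. Computational Issues

The randomized Exponential Time Hypothesis (rETH) implies that no randomized algorithm decides 3-SAT on formulas of size $n_0$ in time $2^{o(n_0)}$ (Impagliazzo et al., 2001). Below, $m=n_0\operatorname{polylog}n_0$, and all estimates are for large $m$. Put $\ell:=\lceil\log^4m\rceil$.

A *block system* has $m$ blocks, a set of labels for each block, and a symmetric conflict relation on (block, label) pairs. A *selection* for a tuple of blocks assigns a label to each position so that no two positions, distinct or not, conflict. Given a list of labels for each block, a selection is *listed* if it uses only labels from these lists.

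**Lemma 4.** Fix an integer $a\ge1$. A formula can be converted, in randomized time $2^{O(m^{0.55})}$, into a block system with labels of at most $m^{0.55}$ bits. With probability $1-o(1)$:

- If the formula is satisfiable, all blocks can be labeled without conflict.
- Otherwise, for any lists of size at most $m^a$, a tuple of $\ell$ independent uniform blocks has a listed selection with probability at most $m^{-\ell/5}$.

The proof is in Section 7. We use it to build a polytope with a large gap and few constraints. Sampling tuples to obtain a gap nearly equal to their number is an idea of Zuckerman (1996); see also Dinur and Manurangsi (2018).

**Lemma 5.** Let $K=m^a$. A formula can be converted, in randomized time $2^{O(m^{0.6})}$, into a polytope $\mathcal B$ with at most $2^{m^{0.6}}$ nonnegative coordinates $(\phi,\psi)$. It has at most $K^2m$ further inequalities, with coefficients in $[-1,1]$ and right-hand sides in $[1/(Km),1]$. Its points satisfy $\|\phi\|_1\le K$ and $\|\psi\|_1\le m$. With probability $1-o(1)$:

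- If the formula is satisfiable, then at some point of $\mathcal B$, $\phi$ is a $0/1$ vector with $K$ ones.
- Otherwise, $\|\phi\|^2\le m^3$ throughout $\mathcal B$.

*Proof.* Sample $K$ independent tuples of $\ell$ blocks. For tuple $j$, introduce a vector $\phi_j\ge0$ indexed by its selections. For block $s$, introduce a vector $\psi_s\ge0$ indexed by its labels. Require each of these vectors to have total mass at most one.

Let $\phi_{j,i}$ be the marginal of $\phi_j$ at position $i$, and let $s(j,i)$ be the block at that position. Take $\Phi$ from Lemma 6 with $J=K$. It has $D$ rows, where $K\le D=O(Km^{0.55})$. Require
$$\|\Phi(\phi_{j,i}-\psi_{s(j,i)})\|_\infty\le1/D\qquad\text{for all }j,i.$$
There are $2\ell KD+K+m\le K^2m$ inequalities in all. A conflict-free labeling gives the required point in the satisfiable case.

Suppose the formula is unsatisfiable. We claim that, with probability $1-o(1)$,
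$$\text{for all }L\le K\text{ and all lists of size at most }L,\text{ at most }m^2L\text{ tuples have a listed selection.} \tag{6}$$
There are at most $2^{m^2L}$ choices of lists. For each choice, a tuple has a listed selection with probability at most $K^{-2}$, by Lemma 4. So $m^2L$ tuples have one with probability at most $K^{m^2L}K^{-2m^2L}$. A union bound proves (6).

Fix a point of $\mathcal B$. Call a selection $\sigma$ for tuple $j$ *supported* if $\psi_{s(j,i)}(\sigma_i)\ge\phi_j(\sigma)/2$ at every position $i$.

*Unsupported selections.* Lemma 6 gives $\|\phi_{j,i}-\psi_{s(j,i)}\|\le12/\sqrt K$. If $\sigma$ fails at position $i$, then
$$\phi_{j,i}(\sigma_i)\le2\big(\phi_{j,i}(\sigma_i)-\psi_{s(j,i)}(\sigma_i)\big).$$
Grouping these selections by $\sigma_i$, their squared masses sum to at most $4\cdot144/K$. Summing over $i$ and $j$ gives at most $576\ell$.

*Supported selections.* Let $p_j$ be the largest mass of a supported selection for tuple $j$, or zero if there is none. The supported selections contribute at most $\sum_jp_j$ to $\|\phi\|^2$. If $p_j\ge2/L$, then tuple $j$ has a selection from the lists $\{\psi_s\ge1/L\}$, which have size at most $L$. By (6), at most $m^2L$ indices satisfy $p_j\ge2/L$. Summing over dyadic $L\le K$ gives $\sum_jp_j\le4m^2\log_2K+4$.

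The two contributions total at most $m^3$. ∎

**Theorem 2.** Assume rETH and fix $\epsilon\in(0,1/2)$. No polynomial-time algorithm has inflation

(i) $d^{1/2-\epsilon}$, even on instances with three states and $\log N\le d^\epsilon$;

(ii) $M^{1/2-\epsilon}$, even on tabular instances with three states;

(iii) $|X|^{1/50}$, even on tabular instances with two actions and no constraints.

*Proof.* Each instance has a state *win* with reward 1 and a state *lose* with reward 0. All other states have reward $1/2$. Under $\hat\theta$, every state-action pair enters win and lose with equal probability. Therefore (2) holds with $\hat R=1/2$, $\lambda=0$ and $\Delta=0$, where $h=1/2$ at win, $h=-1/2$ at lose, and $h=0$ elsewhere. It follows that
$$W(\beta)=\tfrac12+\tfrac\beta2\Gamma,\qquad \Gamma:=\max_{\mu\in P}\|G\mu\|^2 .$$

Let $v$ be the left side of (3) at the algorithm's output. Then $V(\beta)-C\beta^2\le v\le V(\rho\beta)$. By Lemma 1, $(2v-1)/\beta$ lies in $[\Gamma,\rho\Gamma]$ up to an error $\beta\operatorname{poly}(N,S)$.

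In our instances $S\le\operatorname{poly}(N)$, and the thresholds for $\Gamma$ are at least $1/\operatorname{poly}(N)$. So the error is negligible once $\beta$ is below a fixed inverse polynomial. Multiplying all counts by an integer changes none of $\hat\theta$, $G$ and $S$, so the sample may be as large as desired. It remains to construct instances of size $2^{o(n_0)}$ in which satisfiability changes $\Gamma$ by a factor much larger than $\rho$.

*The CMDP for (i) and (ii).* Apply Lemma 5 with $a=\lceil2/\epsilon\rceil$. The third state is *start*. From start the chain moves to win or lose, and then returns to start surely. There is one action for each coordinate of $(\phi,\psi)$, and at least one idle action.

Identify each coordinate with $2(K+m)\mu(\text{start},u)$ for its action $u$. Encode an inequality $\langle g,(\phi,\psi)\rangle\le g_0$ by the cost $(1+g_u)/2$ at these pairs, the cost $1/2$ elsewhere, and the budget $\frac12+\frac{g_0}{4(K+m)}$. Then $P$ projects onto $\mathcal B$. Idling is strictly feasible and all policies earn $1/2$, so we may take $\kappa=1/(4Km(K+m))$.

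*Proof of (ii).* Let $\Theta$ be tabular. At start, let every $\phi$-action have been sampled equally often, and every other action $K^2$ times as often. Half of each action's outcomes are wins. By (5), $\|G\mu\|^2$ is proportional to $\|\phi\|^2+e$, where $0\le e\le(K+m)^2/K^2\le4$. The gap in $\Gamma$ is thus at least $K/(m^3+4)$. In comparison,
$$M^{1/2-\epsilon}\le(K^2m)^{1/2-\epsilon}\le K/m^{3.5}.$$

*Proof of (i).* Take $\Phi'$ from Lemma 6 with $J=K^2$, acting on $\phi$. It has $d$ rows, where $K^2\le d\le K^2m$. In particular $\log N\le m\le d^\epsilon$.

Give each $\phi$-action its column of $\Phi'$ as a feature $f_u$, and give each $\psi$-action the feature $0$. Use $d$ idle actions, with features $e_i/K$. The parameter $\vartheta\in\mathbb R^d$ sets the probability of a win to $\frac12+\langle\vartheta,f_u\rangle$.

Let the data consist of equally many uses of each idle action, half of them wins. The estimate is $\vartheta=0$, and the information matrix is a multiple of the identity. So $G\mu$ is proportional to $\Phi'\phi+e$, where $\|e\|\le(K+m)/K\le2$.

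By Lemmas 5 and 6, some point has $\|\Phi'\phi\|\ge\sqrt K/2$ in the satisfiable case. Otherwise $\|\Phi'\phi\|\le2m^{3/2}+2$ everywhere. The gap is $\Omega(K/m^3)$, whereas $d^{1/2-\epsilon}\le K/m^{3.5}$.

*Proof of (iii).* Let $g:=\lfloor m^{0.1}\rfloor$, and let $q\in[m,2m)$ be a power of two. View the labels of Lemma 4 as polynomials over $\mathbb F_q$ of degree less than $m^{0.55}$. One *round* proceeds as follows.

1. Chance draws $g$ independent uniform blocks.
2. The controller chooses a selection for them, by a tree of binary choices.
3. Chance draws a uniform position, with block $s$ and label $\sigma$, and a uniform $\zeta\in\mathbb F_q$. The outcome is $(s,\zeta,\sigma(\zeta))$.

If some tuple has no selection, the formula is unsatisfiable and we stop. In the satisfiable case, a conflict-free labeling makes the outcome uniform on $mq$ values. Its law then has squared norm $1/(mq)$.

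In the unsatisfiable case, fix any policy. The block $s$ is uniform. Let $\phi_s$ be the conditional law of $\sigma$ given $s$, and let the list of $s$ consist of one most likely label. By Lemma 4, some $\ell$ of the $g$ positions have a listed selection with probability at most $g^\ell m^{-\ell/5}\le1/g$. Outside this event, the controller uses fewer than $\ell$ listed labels. Hence
$$\frac1m\sum_s\|\phi_s\|_\infty\le\frac{\ell+1}g\le m^{-0.09}.$$
Distinct labels agree at fewer than $m^{0.55}$ points. So the law of the outcome has squared norm at most
$$\frac1{(mq)^2}\sum_s\big(q\|\phi_s\|^2+m^{0.55}\big)\le\frac{m^{-0.08}}{mq}. \tag{7}$$

Now play $H:=\lceil m^{0.7}\rceil$ rounds in sequence. The state retains only the outcomes of completed rounds and the history of the current round. The *leaves* are the sequences of $H$ outcomes. Since (7) holds conditionally on each prefix, the largest squared norm of the leaf law differs between the two cases by a factor at least $m^{0.08H}$.

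One round needs at most $2^{m^{0.7}}$ states and has at most $4m^3$ outcomes. So $|X|\le m^{3.5H}=2^{o(n_0)}$. Every path has length at most $m^2$.

From a leaf, both actions go to win or lose with equal probability. From there the chain returns to the root, except that with probability $1/|X|$ it goes to a uniform state other than win and lose. Every stationary policy is then irreducible.

The extra jumps change the leaf law by at most $2/|X|$ in norm. This is negligible, since that norm is at least $|X|^{-1/2}$. The stationary mass of a leaf is its probability divided by the mean cycle length, which lies between $1$ and $O(m^2)$.

Let $\Theta$ be tabular with this support. Give every pair the same count, with exactly these transition frequencies. In (5), only the leaves have nonzero weight, and their weights are equal. The gap in $\Gamma$ is therefore $\Omega(m^{0.08H-4})$, whereas $|X|^{1/50}\le m^{0.07H}$. ∎

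**Corollary 1.** For a polytope in $\mathbb R^n$ given by $N$ inequalities, the largest Euclidean norm and the diameter can be approximated within $O((n\log N)^{1/4})$ in randomized polynomial time. Under rETH, the largest norm cannot be approximated within $n^{1/6-\epsilon}$, even with at most $n$ variables and $n$ inequalities.

*Proof.* A point of the polytope is an affine function of its slacks. Add a coordinate fixed at 1 and apply Lemma 2. For the diameter, do the same for the difference of two points.

For the lower bound, take $\mathcal B$ from Lemma 5 and a power of two $q\in[Km,2Km)$. Encode selections as polynomials over $\mathbb F_q$ of degree less than $m$. Define a linear map $E$ on $\mathcal B$, with $Kq^2\le4K^3m^2$ nonnegative coordinates, by
$$E(\phi,\psi)_{j,\zeta,v}:=\phi_j\{\sigma:\sigma(\zeta)=v\}.$$
Then $\max_{\mathcal B}\|E\|^2\ge qK$ in the satisfiable case. Otherwise $\|E\|^2\le q\|\phi\|^2+Km\le q(m^3+1)$.

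Let $H=\lceil m^{0.7}\rceil$ and $z_\emptyset=1$. For each word $w$ of length less than $H$ over the coordinates of $E$, introduce a vector $p_w\in z_w\mathcal B$, and set $z_{wi}=E(p_w)_i$. These constraints are linear, and
$$\max\sum_{|w|=H}z_w^2=\Big(\max_{\mathcal B}\|E\|^2\Big)^H .$$
There are at most $n:=(8K^3m^2)^H=2^{o(n_0)}$ variables and inequalities. The gap in squared norm is at least $(K/(2m^3))^H$, which exceeds $n^{1/3-\epsilon}$ when $a$ is large. All remaining coordinates lie in $[0,1]$, and scaling them by $1/n$ makes their contribution negligible. ∎

The tight bounds (i) and (ii) use a number of actions that is superpolynomial in $d$ and $M$. Part (iii) and Corollary 1 give factors polynomial in the whole input size, and we have not determined their best exponents.

## 7. Proof of Lemma 4

The first step is the birthday construction of Aaronson et al. (2014), in the partitioned form of Babichenko et al. (2016). The third step adapts the container argument of Kleitman and Winston (1982).

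*Rows and columns.* Apply Lemma 7 to obtain a formula with $m$ clauses, and put $k=\lceil\sqrt m\rceil$. Split the variables into $k$ *columns* of at most $3k$ variables each. Assign each clause to one of $k$ *rows* uniformly at random. Each column meets $O(k)$ clauses. By Chernoff bounds, with probability $1-o(1)$, every row has at most $2k$ clauses, of which at most $\log m$ meet any given column.

A column label assigns values to the column's variables. A row label picks one literal from each of the row's clauses. They conflict if the column label falsifies a picked literal.

If the formula is unsatisfiable, each labeling of the columns violates $\gamma_0m$ clauses. Each violated clause produces a conflict, and each row-column pair accounts for at most $\log m$ of them. So every labeling has conflicts on at least a fraction $\gamma:=\gamma_0/(2\log m)$ of the row-column pairs.

*Blocks.* Each of the $m$ blocks consists of $\ell$ independent uniform rows and $\ell$ independent uniform columns. A block label labels all these entries, using at most $8k\ell\le m^{0.55}$ bits. Two labeled blocks conflict if a row entry of one conflicts with a column entry of the other. A satisfying assignment gives a conflict-free labeling. From now on, assume the formula is unsatisfiable.

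With probability $1-o(1)$, every set $I$ of at least $m^{3/4}$ blocks has the following property. A uniform row entry of a uniform block of $I$ is within $\gamma/4$ of uniform in total variation, and the same holds for columns. Indeed, for a fixed $I$ and a fixed set of rows, Hoeffding's bound is $\exp(-\gamma^2\ell|I|/8)=\exp(-\Omega(|I|\log^2m))$. There are at most $m^{|I|}2^k$ such choices for each value of $|I|$.

Give each block of such a set $I$ a nonempty list. A *draw* is a uniform block of $I$ together with a uniform label from its list. Then
$$\text{two independent draws conflict with probability at least }\gamma/2. \tag{8}$$
To see this, take a uniform row entry of the first draw and a uniform column entry of the second. Making their indices exactly uniform changes the conflict probability by at most $\gamma/2$. The resulting probability is an average over labelings of the rows and columns, so it is at least $\gamma$.

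*Containers.* Fix lists of size at most $L:=m^a$, and order the (block, label) pairs. Given a set $F$ of pairs, repeat the following while at least $m^{3/4}$ lists are nonempty.

1. Find the first remaining pair $v$ that conflicts with a draw from the current nonempty lists with probability at least $\gamma/2$. It exists by (8).
2. If $v\notin F$, delete $v$. If $v\in F$, record $v$ and delete all pairs that conflict with it.

Each step deletes a pair, so the procedure ends. Let $T(F)$ be the set of recorded pairs. Let $I(F)$ be the set of blocks whose lists are still nonempty, so that $|I(F)|<m^{3/4}$. The procedure behaves identically on $F$ and on $T(F)$. If $F$ is a conflict-free set of listed pairs, none of its members is deleted. All its blocks then lie in $I(T(F))$.

To bound $|T(F)|$, let $\Lambda:=\sum_s\log(1+L_s)$, where $L_s$ is the current size of the list of $s$. Deleting a fraction $f$ of a nonempty list lowers $\Lambda$ by at least $f/2$. At least $\Lambda/\log(1+L)$ lists are nonempty. So each recording lowers $\Lambda$ by at least $\gamma\Lambda/(4\log(1+L))$. Initially $\Lambda\le m\log(1+L)$, and $\Lambda\ge1$ while the procedure runs. Hence $|T(F)|\le t_0$ for some $t_0=O(\log^3m)$.

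*Conclusion.* Suppose a random $\ell$-tuple has a listed selection $F$. Specify $T(F)$ by positions in the tuple and indices into their lists. There are at most $(\ell L+1)^{t_0}=\exp(O(\log^4m))$ specifications.

Fix one, and condition on the blocks at its positions. This determines $I(T(F))$, which must contain the blocks at all other positions. The probability of a listed selection is therefore at most
$$\exp(O(\log^4m))\cdot m^{-(\ell-t_0)/4}\le m^{-\ell/5}. \qquad\blacksquare$$

## 8. Auxiliary Results

**Lemma 6** (Baraniuk et al., 2008). There is a constant $C_1\ge1$ such that the following holds for $D\ge C_1J\log(2n)$. A $D\times n$ matrix $\Phi$ with independent uniform entries $\pm1/\sqrt D$ satisfies, with probability $1-e^{-\Omega(D)}$,
$$\|z\|/2\le\|\Phi z\|\le2\|z\|\quad\text{for all }z\text{ with at most }J\text{ nonzero entries}.$$
Consequently, for all $z$,
$$\|\Phi z\|\le2\|z\|+2\|z\|_1/\sqrt J,\qquad \|z\|\le2\|\Phi z\|+5\|z\|_1/\sqrt J .$$

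For the consequence, sort the entries of $z$ by magnitude and split them into groups $z_0,z_1,\dots$ of size $J$. Then $\sum_{i\ge1}\|z_i\|\le\|z\|_1/\sqrt J$, and the triangle inequality gives both bounds. We take $D$ to be a perfect square, so that $\Phi$ is rational.

**Lemma 7** (Dinur, 2007, with the degree reduction of Papadimitriou and Yannakakis, 1991). There is a constant $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas of size $n_0$ to 3-CNF formulas with $m=n_0\operatorname{polylog}n_0$ clauses, in which each variable occurs $O(1)$ times. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\gamma_0m$ clauses of the output.

**Lemma 8** (Markov chain tree theorem; see O'Cinneide, 1993). Suppose the entries of one irreducible transition matrix on $X$ are within factors $1\pm\epsilon$ of those of another, where $\epsilon<1$. Then corresponding stationary probabilities agree within the factor $((1+\epsilon)/(1-\epsilon))^{|X|}$.

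## 9. Perturbation Analysis of CMDPs

In this section $O(\cdot)$ hides polynomials in $S$, and "small" means below a suitable inverse polynomial in $S$. Let
$$F(\delta):=\max_{\mu\in P}\{r\cdot\mu+\langle\delta,G\mu\rangle\}.$$

**Lemma 9.** For small $\|\delta\|$, we have $R^\star(\hat\theta+\delta)=F(\delta)+O(\|\delta\|^2)$.

*Proof.* Assume $\delta\ne0$, and define
$$\Psi(\nu):=\hat R-\Delta\cdot\nu-\lambda\cdot(c_{ub}-c\nu)+\langle\delta,G\nu\rangle .$$
By (2), $\Psi(\nu)=r\cdot\nu$ for occupation measures of $\hat\theta+\delta$. For those of $\hat\theta$, we have $\Psi(\nu)=r\cdot\nu+\langle\delta,G\nu\rangle$. So we must compare the maxima of $\Psi$ over the feasible measures of the two models. Note that the columns of $G$ have norm at most $S^2$.

For $\|e\|_\infty\le\kappa$, let $\mu_e$ be optimal for $\hat\theta$ under budget $c_{ub}+e$. Assumption 1 and (2) give
$$\Delta\cdot\mu_e=0,\qquad\lambda\cdot(c_{ub}+e-c\mu_e)=0 .$$
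By Lemma 8, the occupation measures of any one policy in the two models agree entrywise within factors $1\pm\eta$, where $0<\eta=O(\|\delta\|)$.

Let $\nu$ be feasible in either model, and let $\mu$ be the measure of the same policy in the other model. Put
$$w:=2\eta/\kappa,\qquad e:=\frac{1-w}{w}(c\nu-c\mu)-\eta\mathbf 1,$$
so that $\|e\|_\infty\le\kappa$. Let $\mu_e'$ be the measure of the policy of $\mu_e$ in the model of $\mu$. Set $\nu':=(1-w)\mu+w\mu'_e$. Then
$$c_{ub}-c\nu'=(1-w)(c_{ub}-c\nu)+w(c_{ub}+e-c\mu_e)+w(\eta\mathbf 1+c\mu_e-c\mu_e').$$
All three terms are nonnegative, so $\nu'$ is feasible. Moreover,
$$\lambda\cdot(c_{ub}-c\nu')\le\lambda\cdot(c_{ub}-c\nu)+2w\eta\|\lambda\|_1,$$
$$\Delta\cdot\nu'\le(1+\eta)\Delta\cdot\nu,\qquad\|\nu'-\nu\|_1\le\eta+2w .$$
It follows that
$$\Psi(\nu')\ge\Psi(\nu)-\eta\,\Delta\cdot\nu-O(\|\delta\|^2). \tag{9}$$

Any feasible $\nu$ with $\Psi(\nu)\ge\hat R-O(\|\delta\|)$ has $\Delta\cdot\nu=O(\|\delta\|)$. This applies to the maximizer for $\hat\theta$, so (9) gives $R^\star(\hat\theta+\delta)\ge F(\delta)-O(\|\delta\|^2)$. It then also applies to the maximizer for $\hat\theta+\delta$, and (9) gives the reverse inequality. ∎

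*Proof of Lemma 1.* For small $\|\delta\|$, we have $\hat\theta+\delta\in\Theta$. The function $\mathcal L$ is convex and has an interior minimum at $\hat\theta$. Expanding the logarithm gives
$$\mathcal L(\hat\theta+\delta)=\tfrac12\|\delta\|^2+O(\|\delta\|^3). \tag{10}$$
Taking $\delta=\beta G\mu$ in (10) and Lemma 9 proves the second claim. It also gives $V(\beta)\ge W(\beta)-O(\beta^2)$.

Conversely, consider any $\theta=\hat\theta+\delta$ whose objective in (1) is at least $\hat R$. Then $\mathcal L(\theta)\le\beta$, so convexity and (10) give $\|\delta\|=O(\sqrt\beta)$. By Lemma 9,
$$\|\delta\|^2/(3\beta)\le R^\star(\theta)-\hat R=O(\|\delta\|),$$
and hence $\|\delta\|=O(\beta)$. Therefore
$$V(\beta)\le\max_\delta\Big\{F(\delta)-\frac{\|\delta\|^2}{2\beta}\Big\}+O(\beta^2)=W(\beta)+O(\beta^2). \qquad\blacksquare$$

## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
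- Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? *ITCS*, 2016.
- B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.
- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- M. Bellare, P. Rogaway. The complexity of approximating a nonlinear program. *Math. Program.*, 1995.
- V. Boone, O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.
- A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 2002.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
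- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018.
- Y.-H. Hung, P.-C. Hsieh, X. Liu, P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. *AAAI*, 2021.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- P. R. Kumar, A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*, 1982.
- X. Liu et al. Exploration through reward biasing: reward-biased maximum likelihood estimation for stochastic multi-armed bandits. *ICML*, 2020.
- L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1991.
- A. Mete, R. Singh, X. Liu, P. R. Kumar. Reward biased maximum likelihood estimation for reinforcement learning. *L4DC*, 2021.
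- A. Mete, S. A. Sheikh, T.-H. Lin, D. Kalathil, P. R. Kumar. Optimistic world models: efficient exploration in model-based deep reinforcement learning. arXiv:2602.10044, 2026.
- A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 1999.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
- R. Singh. Reward biased maximum likelihood estimation for learning in constrained MDPs. arXiv:2105.13919, 2021.
- W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.
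- D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 1996.
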